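\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eval}{\mathsf{Eval}}

\title{Threshold cascades in large directed networks:\\ a short proof of the local mean-field approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Linear Threshold Model, an agent adopts an action whenever enough of the agents she observes have adopted it. Como, Rossi, and Fagnani showed that, on the directed configuration model, the fraction of adopters at a given time concentrates around the output of a one-dimensional recursion. Their proof locates the mean by a coupling and then obtains concentration from a martingale. We give a short, self-contained proof in which one estimate does both jobs: prescribing a few links barely moves the expected fraction of adopters. The resulting bound holds for every network size. When the maximum in-degree $d_{\max}$ is at least $2$, it implies the bound that their argument establishes, with the same constants. Their theorem is printed with the maximum out-degree $k_{\max}$ in place of $d_{\max}$ in the exponent. We prove that version when $k_{\max}\ge2$ and $d_{\max}\le2(k_{\max}-1)^2$, and show that it is false in general.
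\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a person takes up a technology or joins a protest often depends on how many of her acquaintances have already done so. Granovetter's Linear Threshold Model (LTM) \cite{Granovetter} describes this with a binary state and a threshold for each agent. If everybody observes everybody, the fraction $z(t)$ of state-$1$ adopters obeys a scalar recursion. On a general network it does not, since it matters which agents have adopted.

Como, Rossi, and Fagnani \cite{CRF} proved that a scalar description remains approximately valid on most directed networks with given degrees, thresholds, and initial states. Let $n$ be the network size, $\ov d$ the average degree, and $y(t)$ the output of the recursion \eqref{rec} below. Their main result \cite[Theorem 1]{CRF} asserts that, on the directed configuration model,
\begin{equation}\label{CRF}
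\P\big(|z(t)-y(t)|>\eps\big)\le2e^{-\eps^2\beta n}
\qquad\text{if}\qquad n\ge\frac{\gamma_t}{\eps}\,,\qquad
\gamma_t=\frac{d_{\max}k_{\max}^{2t+3}}{\ov d}\,.
\end{equation}
This approximation has since been extended to asynchronous dynamics \cite{ASD} and used to design interventions \cite{CMCF}.

The constant $\beta$ needs a comment.\footnote{All statement numbers and constants quoted from \cite{CRF} refer to the arXiv version of April 2016.} The theorem is printed with $\beta=(32\ov dk_{\max}^{2t})^{-1}$, but it is deduced from \cite[Proposition 3]{CRF}, which has $\beta=(32\ov dd_{\max}^{2t})^{-1}$ and whose proof needs $d_{\max}\ge2$. The printed value is wrong in general (Example \ref{ex:hubs}), and the condition $d_{\max}\ge2$ cannot be dropped (Example \ref{ex:cycle}). We therefore take the theorem to be \eqref{CRF} with $d_{\max}\ge2$ and $\beta=(32\ov dd_{\max}^{2t})^{-1}$. We prove it with no lower bound on $n$.

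Our argument should be set against the two-part scheme of \cite{CRF}, which is also followed in \cite{ASD} and is familiar from coding theory \cite{RU}. The first part couples the neighborhood of a node with a branching process, in order to estimate $\E[z(t)]$. The second bounds the effect of switching two links, builds a link-exposure martingale, and applies the Hoeffding--Azuma inequality. (For regular graphs the martingale step is packaged in \cite[Theorem 2.19]{Wormald}.) We observe that the first part already contains the concentration, provided that it is carried out with some links prescribed. Indeed, $\E[z(t)^m]$ is the probability that $m$ independently sampled agents are all in state $1$. Checking them one after another reveals few links, so each is in state $1$ with conditional probability close to $y(t)$. No switching estimate, martingale, or concentration theorem is needed. The coupling is replaced by one inequality between probabilities.

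The ingredients have precedents. The ``free run'' of Section \ref{subsect:runs} is the branching process of \cite{CRF} in another form, Lemma \ref{lemma:runs}(i) corresponds to their Proposition 1, and our estimate for repeated agents is a truncated form of the birthday bound in their Lemma 5. Tail bounds obtained by sampling several indicators go back to \cite{SSS,JOR,IK}; the closest formulation to ours is that of H\k{a}z{\l}a and Holenstein \cite{HH}. Comparing two experiments record by record is the idea of Patarin's technique in cryptography \cite{Patarin}. The final differential inequality is used as in \cite{Chatterjee}. What we add is the conditional estimate of Lemma \ref{lemma:key} and the moment recursion that it yields.

In summary, this paper provides (a) a short proof of \eqref{CRF} for $d_{\max}\ge2$ and $\beta=(32\ov dd_{\max}^{2t})^{-1}$, valid for all $n$; and (b) a proof of the printed value of $\beta$ for $k_{\max}\ge2$ and $d_{\max}\le2(k_{\max}-1)^2$, with a counterexample to its unrestricted form. Section \ref{sec:model} defines the model and the recursion. Section \ref{sec:approx} contains the whole proof, ending with Theorem \ref{theo:main}. Section \ref{sec:examples} gives the two examples.

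\medskip\noindent\textbf{Notational conventions}\quad
Networks are directed multigraphs on $\mc V=\{1,\ldots,n\}$, with self-loops allowed. A link $(i,j)$ means that $i$ observes $j$. Agent $i$ has in-degree $\delta_i$, out-degree $\kappa_i$, threshold $\rho_i\in\{0,\ldots,\kappa_i\}$, and initial state $\sigma_i\in\{0,1\}$. We write $l=\sum_i\delta_i=\sum_i\kappa_i$, assume $l\ge1$, and put $\ov d=l/n$, $d_{\max}=\max_i\delta_i$, and $k_{\max}=\max_i\kappa_i$.

\section{The Linear Threshold Model and the recursion}\label{sec:model}

Fix the quadruples $(\delta_i,\kappa_i,\rho_i,\sigma_i)$ and let $\boldsymbol p$ be their empirical distribution. Put $\mc L=\{1,\ldots,l\}$ and fix maps $\lambda,\nu:\mc L\to\mc V$ with $|\lambda^{-1}(i)|=\kappa_i$ and $|\nu^{-1}(i)|=\delta_i$. A network from the \emph{configuration model ensemble} $\mc C_{n,\boldsymbol p}$ has the links $(\lambda(h),\nu(\pi(h)))$, $h\in\mc L$, where $\pi$ is a uniform random permutation of $\mc L$. As in \cite{CRF}, a ``fraction of networks'' means a probability over $\pi$. The LTM is the dynamics on $\{0,1\}^n$ given by
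\begin{equation}\label{LTM}
Z_i(0)=\sigma_i\,,\qquad
Z_i(t+1)=1\iff\sum_{h\in\lambda^{-1}(i)}Z_{\nu(\pi(h))}(t)\ge\rho_i\,,
\end{equation}
and $z(t)=\frac1n\sum_iZ_i(t)$.

Let $\varphi_{k,r}(x)=\sum_{u=r}^k\binom kux^u(1-x)^{k-u}$, and define
$$\phi(x)=\frac1l\sum_i\delta_i\,\varphi_{\kappa_i,\rho_i}(x)\,,\qquad
\psi(x)=\frac1n\sum_i\varphi_{\kappa_i,\rho_i}(x)\,.$$
The recursion of \cite{CRF}, which depends on $\boldsymbol p$ only, is
\begin{equation}\label{rec}
x(t+1)=\phi(x(t))\,,\qquad y(t+1)=\psi(x(t))\,,
\end{equation}
started from $x(0)=\frac1l\sum_i\delta_i\sigma_i$ and $y(0)=\frac1n\sum_i\sigma_i$.

\section{Approximation results for the configuration model ensemble}\label{sec:approx}

Since $z(0)=y(0)$, we fix a time $t\ge1$. Put
\begin{equation}\label{param}
D=\max\{2,d_{\max}\}\,,\qquad a=\max\big\{2,\min\{d_{\max},k_{\max}\}\big\}\,,\qquad S_u=\sum_{j=0}^{u-1}a^j\,,
\end{equation}
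with $S_0=0$, and let
$$Q=\ov dS_t\,,\qquad\omega=Q\sqrt{D/l}\,.$$
Here $Q$ will bound the mean number of links needed to evaluate one agent's state, and $\omega$ will be the scale of the error $z(t)-y(t)$.

\subsection{Evaluating the state of one agent}\label{subsect:runs}

Consider the following recursive procedure.
\begin{quote}
$\Eval(i,s)$: If $s=0$, return $\sigma_i$. Otherwise, for each $h\in\lambda^{-1}(i)$ in increasing order, ask the \emph{question} $h$, receive an \emph{answer} $g\in\mc L$, and call $\Eval(\nu(g),s-1)$. Return $1$ if at least $\rho_i$ of these calls return $1$, and $0$ otherwise.
\end{quote}
A \emph{run} is an execution of $\Eval(I,t)$, where the \emph{root} $I$ is uniform on $\mc V$ and independent of $\pi$. In a \emph{true run}, the answer to $h$ is $\pi(h)$. In a \emph{free run}, every answer is a new independent uniform element of $\mc L$, even if the question has been asked before.

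A \emph{query} is a question together with its answer. The queries made directly by a call $\Eval(\cdot,s)$ have \emph{level} $t-s+1$. The \emph{record} of a run consists of its root and its successive queries $(h_1,g_1),\ldots,(h_N,g_N)$. It determines the returned value.

\begin{lemma}\label{lemma:runs}
\begin{enumerate}
\item[(i)] A true run returns $Z_I(t)$. A free run returns $1$ with probability $y(t)$.
\item[(ii)] For $0\le u\le t$, the expected number of queries of level at most $u$ is at most $\ov dS_u$, both in a free run and in a true run conditioned on $\pi$. In particular, the expected value of $N$ is at most $Q$ in both cases.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) With true answers, $\Eval$ is the rule \eqref{LTM}. With free answers, we claim that $\Eval(\nu(g),s)$ returns $1$ with probability $x(s)$ when $g$ is uniform. This holds for $s=0$. If it holds for $s$, then the $\kappa_i$ calls made by $\Eval(i,s+1)$ return $1$ independently with probability $x(s)$, so $\Eval(i,s+1)$ returns $1$ with probability $\varphi_{\kappa_i,\rho_i}(x(s))$. Averaging over $i$ with weights $\delta_i/l$ gives $x(s+1)$, and averaging with weights $1/n$ gives $y(s+1)$.

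(ii) We show that level $u\geq1$ has at most $\ov da^{u-1}$ queries on average. In a true run these queries correspond to the walks of $u$ links starting at $I$. The network has at most $la^{u-1}$ walks of $u$ links, as one sees by building them forward from the first link or backward from the last. Now divide by $n$. In a free run, level $1$ has $\ov d$ queries on average, and each query gives rise on average to at most $\frac1l\sum_i\delta_i\kappa_i\le a$ queries of the next level.
\end{proof}

\subsection{The LTM when some links are prescribed}

A \emph{partial wiring} is a set $H\subseteq\mc L\times\mc L$ in which no two pairs share a first coordinate or a second coordinate. We write $\pi\supseteq H$ if $\pi(h)=g$ for all $(h,g)\in H$.

\begin{lemma}\label{lemma:key}
For every partial wiring $H$,
$$\big|\E[z(t)\mid\pi\supseteq H]-y(t)\big|\le2\omega+\frac{DQ}l|H|\,.$$
\end{lemma}
\begin{proof}
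Call a record \emph{fresh} if no agent is called twice and if, for every $(h,g)\in H$, the question $h$ is never asked and the answer $g$ is never received. Let $\Delta$ be the probability that a free run is not fresh.

A given fresh record with $N$ queries has probability $n^{-1}l^{-N}$ in a free run. Its queries extend $H$ to a partial wiring of size $|H|+N$. Hence its probability in a true run, given $\pi\supseteq H$, is
$$\frac1n\prod_{j=0}^{N-1}\frac1{l-|H|-j}\ \ge\ n^{-1}l^{-N}\,.$$
Sum this inequality over the fresh records returning $1$, and then over those returning $0$. By Lemma \ref{lemma:runs}(i), we get
$$\E[z(t)\mid\pi\supseteq H]\ge y(t)-\Delta\,,\qquad\E[1-z(t)\mid\pi\supseteq H]\ge1-y(t)-\Delta\,.$$

It remains to bound $\Delta$. In a free run, whether a query is made, and at which level, is decided before its answer is drawn. That answer leads to any given agent with probability at most $D/l$.

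\emph{Repeated agents.} At most $j$ agents have been called before the $j$-th answer is drawn. So, for any $R>0$, some agent is called twice with probability at most
$$\P(N>R)+\sum_{1\le j\le R}\P(N\ge j)\frac{jD}l\ \le\ \frac QR+\frac{QRD}l\,.$$
For $R=\sqrt{l/D}$, the right-hand side is $2\omega$.

\emph{Conflicts with $H$.} Fix $(h,g)\in H$. The answer $g$ is received with probability at most $Q/l=S_t/n$. The question $h$ is asked only if $\lambda(h)$ is the root or is reached by an answer of level at most $t-1$. By Lemma \ref{lemma:runs}(ii), this has probability at most $1/n+\ov dS_{t-1}D/l=(1+DS_{t-1})/n$. Since $D,a\ge2$ and $S_t=1+aS_{t-1}$, both $S_t$ and $1+DS_{t-1}$ are at most $DS_t/2$. The two probabilities therefore add up to at most $DS_t/n=DQ/l$.

A union bound gives $\Delta\le2\omega+|H|DQ/l$.
\end{proof}

\subsection{Moments and concentration}

We now apply Lemma \ref{lemma:key} to the links revealed by several true runs.

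\begin{proposition}\label{prop:moments}
Let $(w,\mu)$ be either $(z(t),y(t))$ or $(1-z(t),1-y(t))$. Then, for every integer $m\ge0$,
\begin{equation}\label{moments}
\E[w^{m+1}]\le(\mu+2\omega)\,\E[w^m]+m\,\omega^2\,\E[w^{m-1}]\,,
\end{equation}
where the last term is omitted for $m=0$.
\end{proposition}
\begin{proof}
Perform $m$ true runs with independent roots and the same $\pi$, and let $N_1,\ldots,N_m$ be their numbers of queries. Let $B$ be the indicator that all of them return $1$ (if $w=z(t)$) or that all of them return $0$ (if $w=1-z(t)$). Given $\pi$, the runs are independent. Dropping the condition on the $j$-th run in the second expectation below, we obtain from Lemma \ref{lemma:runs} that
\begin{equation}\label{B}
\E[B\mid\pi]=w^m\,,\qquad\E[N_jB\mid\pi]\le Q\,w^{m-1}\,.
\end{equation}
A possible list of $m$ records occurs exactly when the roots take the listed values and $\pi\supseteq H$, where $H$ is the set of listed queries. Thus, given the records, $\pi$ is uniform subject to $\pi\supseteq H$, and $|H|\le\sum_jN_j$. As $B$ is a function of the records, Lemma \ref{lemma:key} gives
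$$\E[w^{m+1}]=\E[wB]=\E\big[B\,\E[w\mid\text{records}]\big]\le(\mu+2\omega)\,\E[B]+\frac{DQ}l\sum_{j=1}^m\E[N_jB]\,.$$
The claim follows from \eqref{B} and $DQ^2/l=\omega^2$.
\end{proof}

With equality, \eqref{moments} is the recursion for the moments of a Gaussian variable of mean $\mu+2\omega$ and variance $\omega^2$. It leads directly to the main result.

\begin{theorem}\label{theo:main}
Let $z(t)$ be the fraction of state-$1$ adopters in the LTM \eqref{LTM} on a network sampled from $\mc C_{n,\boldsymbol p}$, and let $y(t)$ be the output of \eqref{rec}. Then, for all $t\ge1$ and $\eps>0$,
\begin{equation}\label{main}
\P\big(|z(t)-y(t)|>\eps\big)\le2e^{-\eps^2\beta n}\,,\qquad\beta=(16\,\ov dDS_t^2)^{-1}\,,
\end{equation}
with $D$ and $S_t$ as in \eqref{param}. In particular, the inequality holds
\begin{enumerate}
\item[(i)] with $\beta=(32\,\ov dd_{\max}^{2t})^{-1}$, if $d_{\max}\ge2$;
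\item[(ii)] with $\beta=(32\,\ov dk_{\max}^{2t})^{-1}$, if $k_{\max}\ge2$ and $d_{\max}\le2(k_{\max}-1)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(w,\mu)$ be as in Proposition \ref{prop:moments} and put $M(\theta)=\E[e^{\theta w}]$ for $\theta\ge0$. Multiplying \eqref{moments} by $\theta^m/m!$ and summing over $m$ gives
$$M'(\theta)\le(\mu+2\omega+\omega^2\theta)M(\theta)\,,\qquad\text{so}\qquad M(\theta)\le e^{(\mu+2\omega)\theta+\omega^2\theta^2/2}\,.$$
Markov's inequality with $\theta=u/\omega$, applied to both choices of $w$, yields
$$\P\big(|z(t)-y(t)|\ge(2+u)\omega\big)\le2e^{-u^2/2}\,,\qquad u\ge0\,.$$
Let $v=\eps/\omega$. Since $\omega^2=\ov dDS_t^2/n$, the bound in \eqref{main} equals $2e^{-v^2/16}$. If $v\le16/5$, it exceeds $1$, because $16/25<\ln2$. Otherwise $u=v-2\ge3v/8$, and $u^2/2\ge v^2/16$. This proves \eqref{main}.

Finally, if $c\ge a$ and $D\le2(c-1)^2$, then $DS_t^2\le Dc^{2t}/(c-1)^2\le2c^{2t}$. Take $c=d_{\max}$ for (i) and $c=k_{\max}$ for (ii).
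\end{proof}

\subsection{Extensions}

The update rule enters the proof only through Lemma \ref{lemma:runs}(i). Hence Theorem \ref{theo:main} also holds for deterministic time-varying thresholds $\rho_i(s)$: let $\Eval(i,s+1)$ use $\rho_i(s)$, and use the same thresholds in the step of \eqref{rec} from $s$ to $s+1$. It also applies to the progressive LTM on $\mc C_{n,\boldsymbol p}$, which is the LTM with thresholds $(1-\sigma_i)\rho_i$ by \cite[Lemma 2]{CRF}. We do not treat the undirected ensemble.

\section{Two examples on the role of the degrees}\label{sec:examples}

The first example shows that \eqref{CRF} can fail with the printed value $\beta=(32\ov dk_{\max}^{2t})^{-1}$, so that some restriction is needed in Theorem \ref{theo:main}(ii).

\begin{example}\label{ex:hubs}
Let $n$ be a large multiple of $128$, and let $\kappa_i=\rho_i=2$ for all $i$. Give in-degree $n/128$ to $256$ agents, called hubs, and in-degree $0$ to all others. Let exactly $128$ hubs start in state $1$. Then $x(0)=1/2$ and $\phi(x)=\psi(x)=x^2$, so $y(2)=1/16$. Take $t=2$ and $\eps=1/2$. Since $\gamma_2=n/2$, the condition $n\ge\gamma_t/\eps$ is met.

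The $512$ links leaving the hubs all point to hubs with initial state $1$ with probability
$$\prod_{j=0}^{511}\frac{n-j}{2n-j}\ \longrightarrow\ 2^{-512}\qquad\text{as }n\to\infty\,.$$
On this event every hub is in state $1$ at time $1$, so $z(2)=1$ and $|z(2)-y(2)|>\eps$. The printed bound, however, is $2e^{-n/4096}$, which tends to $0$.
\end{example}

The second example shows that the condition $d_{\max}\ge2$ cannot be removed from Theorem \ref{theo:main}(i), even under the assumption $n\ge\gamma_t/\eps$.

\begin{example}\label{ex:cycle}
Let $n\ge4$ be even, and let $\delta_i=\kappa_i=1$ and $\sigma_i=0$ for all $i$. Set $\rho_1=0$ and $\rho_i=1$ for $i\ne1$. Take $t=2n$ and $\eps=1/4$, so that $\gamma_t=1$ and $y(t)=1-(1-1/n)^{2n}>3/4$. The network is a uniform permutation of $\mc V$, and the adopters at time $t$ form the cycle through agent $1$. The length of this cycle is uniform on $\{1,\ldots,n\}$. Hence $|z(t)-y(t)|>\eps$ with probability at least $1/2$, whereas $\beta=1/32$ would give the bound $2e^{-n/512}$.
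\end{example}

\section{Conclusion}

On the directed configuration model, the local mean-field approximation of the LTM follows from one estimate on the expected fraction of adopters when some links are prescribed. With no links prescribed, the estimate locates the mean. Applied to the links revealed by sampled agents, it bounds every moment and gives the exponential tail. For $d_{\max}\ge2$ this recovers the theorem of \cite{CRF}, with the exponent supported by its original proof and without its assumption on the network size.

\end{document}
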